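\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate,parskip}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bK}{\mathbf K}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Kesten--Stigum bound for hypergraph stochastic block models\\ with unbounded hyperedge sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
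Fernandez, Stephan and Zhu proved that weak recovery in the two-block non-uniform hypergraph stochastic block model is possible in polynomial time once the signal-to-noise ratios of the layers sum to more than one. Their theorem requires bounded hyperedge sizes. We treat sizes up to $n^{1-c}$, any number of layers, polynomially large degrees, and any fixed number of blocks. In this range the sum rule is false. We replace it by a damped Kesten--Stigum function $\Psi(m)$, and show that weak recovery is possible in almost linear time whenever $\Psi(m)$ stays above a constant larger than one for some fixed $m>0$. For two balanced assortative blocks this criterion is sharp among all criteria that depend only on the sizes, degrees and signal matrices. Moreover, the point at which $\Psi$ crosses one gives the order of the best squared overlap that these parameters guarantee, even when it vanishes polynomially in $n$.

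The algorithm rests on a description of the outliers, bulk and eigenvectors of a matrix-weighted self-avoiding walk operator built from a centered incidence matrix. The proof uses no local tree approximation.
\end{abstract}

\tableofcontents

\section{Introduction}

The stochastic block model is the standard setting for studying when communities can be found in a network. For sparse graphs, efficient algorithms produce a partition correlated with the planted one above the Kesten--Stigum (KS) threshold \cite{DKMZ,Mas,MNS18,BLM}. The same is true in the $q$-uniform hypergraph stochastic block model (HSBM) for every fixed $q$ \cite{PZ,SZ}.

A non-uniform HSBM superposes several uniform layers with common labels. Suppose there are two blocks, and layer $k$ has hyperedge size $q_k$, mean degree $d_k$, and correlation $T_k$ between the labels of two members of a hyperedge. Fernandez, Stephan and Zhu \cite{FSZ} located the outliers and bounded the bulk of a weighted non-backtracking matrix. They deduced that weak recovery is possible when
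\begin{equation}\label{eq:sumrule}
\sum_k (q_k-1)d_kT_k^2>1,
\end{equation}
as Chodrow, Eikmeier and Haddock had conjectured \cite{CEH}. They point out that most of their parameters may grow polylogarithmically, and that the sizes $q_k$ are an exception.

The restriction matters, since group sizes in data often span several orders of magnitude. It is also built into the method: two typical hyperedges of size much larger than $\sqrt n$ share many vertices, so the hypergraph is not locally a tree. This leads to the following question.

\begin{center}
\textit{How do layers combine when their hyperedge sizes grow with the number of vertices?}
\end{center}

Condition \eqref{eq:sumrule} is not the answer. Its left side can tend to infinity while weak recovery is impossible (Example~\ref{ex:fail}). For two blocks, the quantity that replaces it is
\[
\Psi(m)=\sum_k\frac{(q_k-1)d_kT_k^2}{1+m(q_k-2)|T_k|},\qquad 0\le m\le 1 .
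\]
Informally, $m$ is the squared overlap of a current estimate. Once $mq_k|T_k|$ is large, this estimate already reveals the bias of the hyperedges of layer $k$, and improving it draws little more from them. The sum rule is the condition $\Psi(0)>1$. With bounded sizes it implies $\Psi(m)>1$ for some fixed $m>0$. With growing sizes it does not.

\subsection{Our contribution}
The results below allow sizes up to $n^{1-c}$, any number of layers, and $\sum_k(q_k-1)d_k$ up to $n^{2-c}$. The probability tensors may depend on $n$ arbitrarily, subject to the equal-degree assumption of \cite{FSZ}.
\begin{enumerate}
\item We prove a spectral theorem that is uniform in the hyperedge sizes. For a self-avoiding walk matrix with scalar or matrix weights, we locate the outliers, bound the bulk, and show that the outlier eigenvectors are correlated with the labels (Theorems~\ref{thm:spectrum} and~\ref{thm:overlap}).
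\item For any fixed number $r$ of blocks, we obtain weak recovery in almost linear time whenever $\Psi(m)\ge1+\eps$ for fixed $m,\eps>0$ (Theorem~\ref{thm:recovery}). For fixed parameters, this covers every model in which some choice of weights in \cite{FSZ} succeeds, and for $r\ge3$ it covers more.
\item For two balanced assortative blocks we prove a matching converse, and both directions hold at vanishing scales $m$ (Theorem~\ref{thm:sharp}). If $\Psi(m)\ge1+\eps$, a squared overlap of order $m$ is efficiently achievable for all tensors. If $\Psi(m)\le1-\eps$, there are tensors with the same sizes, degrees and signal matrices for which no estimator exceeds order $m$.
\end{enumerate}

\subsection{Related work}

\paragraph{Bounded hyperedge sizes}
Apart from \cite{FSZ}, the closest work is that of Liu, Mohanty and Raghavendra \cite{LMR} on sparse planted models of fixed arity. They use matrix-weighted non-backtracking walks to obtain detection, and a bounded list of vectors of which one is correlated with the labels, whenever the trivial fixed point of belief propagation is unstable. For HSBMs with fixed parameters this is the condition $\Psi(0)>1$; see also \cite{CO}. Matrix weights and this threshold are therefore not new. What we add is the treatment of growing sizes, the damping they require, and its optimality. Recent refinements for graphs, such as Bethe--Hessian recovery \cite{DM} and a lower bound on the bulk radius \cite{McK}, concern the locally tree-like regime.

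\paragraph{Large hyperedges and spiked models}
Ghoshdastidar and Dukkipati \cite{GD} prove consistency of spectral partitioning for sufficiently dense non-uniform hypergraphs, without a sharp threshold. A layer of large hyperedges can also be read as a matrix of binary features. Sharp thresholds are known for particular models of this type, including spiked covariance \cite{BBP,Paul}, an unbalanced bipartite block model \cite{FP}, and block models with Gaussian covariates \cite{LS,GHL}. There the entries are independent given latent variables. Here the joint law of the labels in a hyperedge is unrestricted.

\paragraph{Self-avoiding walks}
The self-avoiding walk matrix was introduced by Massouli\'e \cite{Mas} and adapted to uniform hypergraphs by Pal and Zhu \cite{PZ}. Evaluating such sums by color coding \cite{AYZ} follows Hopkins and Steurer \cite{HS}, and walks through feature nodes appear in \cite{LS}. Our splitting into a fully centered part and a low-rank part follows the outline of \cite{Mas,BLM,FSZ}.

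\paragraph{Lower bounds}
For fixed $q$, tightness of the KS bound depends on the model \cite{GP,GPa,Gu}. Our converse is a second moment argument in the tradition of \cite{MNS15,BMNN}, and uses the link between recovery and overlaps of posterior samples, as in \cite{MSS}. Example~\ref{ex:fail} is related to the fact that revealing a vanishing fraction of the labels does not help below the two-block threshold \cite{KMS}.

\paragraph*{Organization of the paper}
Section~\ref{sec:prelim} defines the model and the operator, and Section~\ref{sec:main} states the results. Section~\ref{sec:proofs} derives the positive results from Proposition~\ref{prop:main}. Section~\ref{sec:patterns} develops a trace expansion, which Section~\ref{sec:prop} uses to prove that proposition. Section~\ref{sec:lower} proves the converse. Two computations are left to Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

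\subsection{Model parameters and assumptions}

Fix $r\ge2$. Let $\sigma:[n]\to[r]$ give type $i$ to $\pi_in$ vertices, where all $\pi_i$ are bounded below by a positive constant. Each layer $k\in[K]$ has a size $q_k\ge2$, a degree $d_k>0$, and a nonnegative symmetric tensor $p^{(k)}$ of order $q_k$. All of these, and $K$, may depend on $n$.

\begin{assumption}[Equal degrees]\label{as:degree}
For every $k$, the function $\nu_k(i_1,\dots,i_{q_k})=d_k^{-1}p^{(k)}_{i_1,\dots,i_{q_k}}\prod_j\pi_{i_j}$ is a probability distribution with all marginals equal to $\pi$.
\end{assumption}

This is Assumption~1 of \cite{FSZ}, and it is in force throughout.

\begin{definition}[Non-uniform HSBM]\label{def:model}
Independently for each $k$, layer $k$ has a Poisson number of independent hyperedges, with mean $N_k=nd_k/q_k$. Each is obtained by drawing types from $\nu_k$ and then choosing distinct vertices of these types uniformly. Repeated hyperedges are regarded as distinct.
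\end{definition}

\begin{remark}[Comparison with the Bernoulli model]
In \cite{FSZ}, each set $e$ of size $q_k$ is present with probability $p_e=p^{(k)}_{\sigma(e)}/\binom n{q_k-1}$. Here its multiplicity is Poisson, with mean $\rho_e=p_e(1+O(1/n))$ when the parameters are fixed. The likelihood ratio of their model with respect to ours has second moment
\[
\prod_e e^{\rho_e}\big((1-p_e)^2+p_e^2/\rho_e\big)\le\exp\sum_e\big(p_e^2+(p_e-\rho_e)^2/\rho_e\big)=O(1).
\]
By Cauchy--Schwarz, our high-probability statements then hold in their model too.
\end{remark}

\paragraph{Signal matrices}
Choose $\phi:[r]\to\R^{r-1}$ with mean zero and identity covariance under $\pi$, and write $\phi_x=\phi(\sigma(x))$. Set
\[
T_k=\E_{\nu_k}\big[\phi(i_1)\phi(i_2)^\top\big],\qquad t_k=\|T_k\|\le1,\qquad \alpha_k=(q_k-1)d_k,\qquad d=\sum_k\alpha_k .
\]
The matrix $T_k$ is symmetric, and $\nu_k(i_1=i,i_2=j)=\pi_i\pi_j(1+\phi(i)^\top T_k\phi(j))$. Thus $d_kT_k$ represents the signal matrix $\bQ^{(k)}$ of \cite{FSZ} on the complement of the constants. The \emph{damped Kesten--Stigum function} is
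\begin{equation}\label{eq:Psi}
\Psi(m)=\Big\|\sum_k\alpha_k\theta_k\,T_k\otimes T_k\Big\|,\qquad \theta_k=\frac1{1+m(q_k-2)t_k}.
\end{equation}

\begin{assumption}[Growth at scale $m\in(0,1\rbrack$]\label{as:growth}
For a constant $c_0>0$,
\[
\eta:=\frac{q_{\max}}{mn}+\frac1{m^2n}+\frac{\sqrt d}{n}\le n^{-c_0},\qquad\text{where } q_{\max}=\max_kq_k.
\]
\end{assumption}

For fixed $m$, this asks only that $q_{\max}\le n^{1-c}$ and $d\le n^{2-c}$ for some $c>0$.

\paragraph{Weighting matrices}
Fix $s\ge1$. Give layer $k$ a real symmetric $s\times s$ weight $W_k$, and put $w_k=\|W_k\|$. Define
\[
\bQ=\sum_k\alpha_k\,T_k\otimes W_k,\qquad \bK=\sum_k\alpha_k\,W_k\otimes W_k,\qquad\vartheta=\|\bK\|.
\]
We call the weights \emph{admissible at scale $m$} if, for a constant $A$,
\begin{equation}\label{eq:adm}
\vartheta\le1,\qquad \max_kw_k\le1,\qquad \max_kq_kw_k\le A/m,\qquad \sum_k\alpha_kw_kt_k\le A.
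\end{equation}
Testing $\bK^h$ on the vectorized identity matrix gives
\begin{equation}\label{eq:Kh}
\sum_{k_1,\dots,k_h}\alpha_{k_1}\cdots\alpha_{k_h}\|W_{k_1}\cdots W_{k_h}\|_F^2\le s,\qquad\text{and in particular}\quad\sum_k\alpha_kw_k^2\le s.
\end{equation}
Let $\mu_1,\mu_2,\dots$ be the eigenvalues of $\bQ$ in decreasing order of modulus, followed by zeros. Let $r_0$ be the number of them with modulus larger than one.

For fixed parameters and $s=1$, our $\vartheta$ is that of \cite{FSZ}, and any weights with $\max_kw_k\le\sqrt\vartheta$ are admissible after rescaling to $\vartheta=1$. A bound of this kind is needed for the non-backtracking matrix as well, since an isolated cycle in layer $k$ gives it eigenvalues of modulus $w_k$. Our main choice of weights is the following; see Appendix~\ref{app} for the proof.

\begin{lemma}[Damped weights]\label{lem:weights}
Let $1<\mu\le2$ and $\mu^2\le\Psi(m)$. The weights $W_k=\mu\theta_kT_k/\Psi(m)$ are admissible at scale $m$ with $A=2r$, and $|\mu_1|=\mu$.
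\end{lemma}

\subsection{Self-avoiding walks on the centered incidence matrix}

For a hyperedge $e$ of layer $k$ and any vertex $x$, put $W_e=W_k$ and
\[
a_e(x)=\1_{x\in e}-\frac{q_k-\sqrt{q_k}}{n}.
\]
The term $\sqrt{q_k}$ is chosen so that the constant part of $\E[a_e(x)a_e(y)]$ cancels.

\begin{definition}[Self-avoiding walk matrix]
For $h\ge1$, let $Z^{(h)}$ be the symmetric $sn\times sn$ matrix with blocks
\[
Z^{(h)}_{xy}=\sum_{\substack{x_0,\dots,x_h\text{ distinct}\\x_0=x,\ x_h=y}}\ \sum_{e_1,\dots,e_h\text{ distinct}}\ \prod_{i=1}^ha_{e_i}(x_{i-1})a_{e_i}(x_i)\ W_{e_1}\cdots W_{e_h},
\]
where the $e_i$ are hyperedges of the sample. We write $Z=Z^{(\ell)}$, with $\ell=\lceil\kappa\log n\rceil$.
\end{definition}

Throughout, $\kappa$ is any constant in $(0,\kappa_0]$, where $\kappa_0$ is chosen in Section~\ref{sec:prop}. The labels enter through the isometry $\Phi:\R^{r-1}\otimes\R^s\to\R^n\otimes\R^s$ whose $x$-th block row is $n^{-1/2}\phi_x^\top\otimes I_s$.

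To compute with $Z$, color the vertices with $\ell+1$ colors and the hyperedges with $\ell$ other colors, uniformly and independently. Keep the terms of $Z$ in which all colors differ, and divide by the probability of this event, which is at least $e^{-2\ell-1}$. Let $\hat Z$ be the average of $R$ such matrices with independent colorings. One multiplies a vector by $\hat Z$ by dynamic programming over the set of colors already used. Since $(a_e(x))$ is the incidence matrix minus a matrix of rank one, the number of operations is
\begin{equation}\label{eq:cost}
R\,4^\ell\ell^{O(1)}\Big(n+\sum_e|e|\Big).
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Spectrum of the self-avoiding walk matrix}

Let $\lambda_i(Z)$ be the eigenvalues of $Z$ in decreasing order of modulus, with unit eigenvectors $\psi_i$.

\begin{theorem}[Spectrum of $Z$]\label{thm:spectrum}
Fix $m\in(0,1]$. Suppose that Assumption~\ref{as:growth} holds and that the weights are admissible. With probability tending to one:
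\begin{enumerate}
\item (Outliers) $|\lambda_i(Z)|^{1/\ell}=|\mu_i|+o(1)$ for all $i\le r_0$.
\item (Bulk) $|\lambda_i(Z)|^{1/\ell}\le1+o(1)$ for all $i>r_0$.
\end{enumerate}
\end{theorem}

When $\vartheta=1$, these are the outlier moduli and the bulk bound of \cite[Theorem~1]{FSZ}, now for sizes up to $n^{1-c}$. The centering removes the uninformative outlier.

\subsection{Eigenvector overlap}

\begin{theorem}[Eigenvector overlaps]\label{thm:overlap}
Fix $\eps>0$. In the setting of Theorem~\ref{thm:spectrum}, with probability $1-O(n^{-c})$:
\begin{enumerate}[(i)]
\item If $|\mu_i|\ge1+\eps$, then $\|\Phi^\top\psi_i\|^2\gtrsim m$.
\item If $r=2$, $s=1$ and $|\mu_1|\ge1+\eps$, then $(\Phi^\top\psi_1)^2=1/\gamma+O(n^{-c})$, where
\begin{equation}\label{eq:gamma}
\gamma=\frac{\mu_1^2+\beta}{\mu_1^2-\vartheta},\qquad\beta=\sum_k\alpha_k(q_k-2)T_kW_k^2 .
\end{equation}
If moreover $(1-m)\Psi(m)\ge1$, the weights of Lemma~\ref{lem:weights} give $1/\gamma\ge m$.
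\end{enumerate}
\end{theorem}

For bounded sizes, $\gamma$ is the constant of \cite[Theorem~2]{FSZ}.

\subsection{A weak reconstruction algorithm}

\begin{algorithm}
\caption{Reconstruction with unbounded hyperedge sizes}\label{alg}
\begin{algorithmic}[1]
\Require the hypergraph; the weights of Lemma~\ref{lem:weights} with $\mu=\sqrt{1+\eps}$; parameters $\kappa,R,H$.
\State Draw $R$ colorings and a uniformly random unit vector $v_0\in\R^n\otimes\R^{r-1}$.
\State Compute $\hat Z^{\lceil\log n\rceil}v_0$ and rescale it to a vector $y=(y_a(x))_{x\in[n],a\in[r-1]}$ with $\|y\|^2=n$.
\State Independently for each $x$, set $\hat\sigma(x)=a$ with probability $\frac1r+\frac{y_a(x)}{r^2H}\1_{|y_a(x)|\le H}$ for $a<r$, and set $\hat\sigma(x)=r$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Weak reconstruction]\label{thm:recovery}
Fix $m,\eps,\delta\in(0,1]$. Suppose that Assumption~\ref{as:growth} holds and $\Psi(m)\ge1+\eps$. For suitable $\kappa,R,H$, Algorithm~\ref{alg} uses $O(n^\delta(n+\sum_e|e|))$ operations, and there is a constant $c_1>0$ for which the following holds with probability $1-O(n^{-c})$. For some types $i,i'$ and some label $a$, the fractions of the vertices of types $i$ and $i'$ that receive label $a$ differ by at least $c_1$. If $\pi$ is uniform, then also
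\[
\max_{\mathfrak p\in\mathfrak S_r}\frac1n\sum_x\1\{\hat\sigma(x)=\mathfrak p(\sigma(x))\}\ge\frac1r+c_1 .
\]
\end{theorem}

\subsection{Optimality of the damped bound}

Now take two balanced blocks. Identify $\sigma$ with a vector in $\{\pm1\}^n$, drawn uniformly among those with sum zero. The scale $m$ may tend to zero.

\begin{theorem}[Optimal overlap]\label{thm:sharp}
Fix $\eps\in(0,1)$. Let sizes $q_k$, degrees $d_k$ and correlations $T_k\in[0,1]$ be given, and let Assumption~\ref{as:growth} hold at scale $m=m(n)$.
\begin{enumerate}[(i)]
\item Suppose $\Psi(m)\ge1+\eps$. For all tensors with these parameters, a polynomial-time algorithm finds a unit vector $\psi$ such that $\frac1n\langle\psi,\sigma\rangle^2\gtrsim m$ with probability $1-O(n^{-c})$.
\item Suppose $\Psi(m)\le1-\eps$. There are tensors with these parameters, not depending on $m$, for which every unit-vector estimator $\psi$ satisfies $\frac1n\E\langle\psi,\sigma\rangle^2\lesssim m$.
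\end{enumerate}
\end{theorem}

In particular, suppose that $\Psi_*=\lim_{m\downarrow0}\lim_{n\to\infty}\Psi(m)$ exists. Then the parameters guarantee weak recovery if $\Psi_*>1$, and they do not if $\Psi_*<1$. The sum rule \eqref{eq:sumrule} takes the two limits in the opposite order.

\subsection{Examples}

\begin{example}[Combining edges with very large hyperedges]
Let $r=2$. Take a graph layer with $d_1T_1^2=0.4$. Add a layer with $q_2=d_2=\lfloor n^{0.9}\rfloor$ and $T_2=0.8/q_2$, which has about $n$ hyperedges. Then $\Psi(m)\to0.4+0.64/(1+0.8m)$. Each layer is below the threshold, but Theorem~\ref{thm:recovery} applies to their union with $m=0.05$, whatever the tensor of the second layer.
\end{example}

\begin{example}[Failure of the sum rule]\label{ex:fail}
Take two balanced blocks and a fixed assortative graph layer with $d_1T_1^2=1/2$. Add a layer with $T_2=1$, size $q\to\infty$ where $q\le\sqrt n$, and degree $q^{-1/2}$. These parameters determine both tensors. Here $\Psi(0)\to\infty$, while $\Psi(q^{-1/2})\to3/2$ and $\Psi(4q^{-1/2})\to3/4$. By Theorem~\ref{thm:sharp}, the optimal squared overlap has order $q^{-1/2}$, so weak recovery is impossible.
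\end{example}

\begin{example}[Scalar and matrix weights]
By Cauchy--Schwarz, the best value of $\mu_1^2/\vartheta$ over scalar weights is $\max_{\|v\|=1}\sum_k\alpha_k\langle v,T_kv\rangle^2$. Testing \eqref{eq:Psi} on $v\otimes v$ shows that this is at most $\Psi(0)$. So for fixed parameters, Theorem~\ref{thm:recovery} applies whenever \cite{FSZ} provides an informative outlier. Now take three balanced blocks and two graph layers of degree $d_1$, with $T_1=t\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$, $T_2=t\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $0<t\le1/2$. Scalar weights give $d_1t^2$, whereas $\Psi\equiv2d_1t^2$.
\end{example}

\subsection{Discussion}

\paragraph{The growth condition}
The exponent in the condition $q_{\max}\le mn^{1-c_0}$ cannot be improved. If $mq\ge1$, a layer of size $q$ with $T=1$ and $N$ expected hyperedges has $\Psi(m)\asymp Nq/(mn)$. When $q\gg mn$ this can be large although $N\to0$, in which case the hypergraph is typically empty.

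\paragraph{What is not proved}
Our spectral statements concern $Z$. We make no claim about the non-backtracking matrix itself for growing sizes. The number of blocks and the distance to the threshold are fixed, and the weights use the $T_k$. The converse covers two balanced assortative blocks and particular tensors. It cannot hold for all tensors, since recovery below the KS bound is sometimes possible already for fixed $q$ \cite{GPa}.

\paragraph*{Notation}
We write $a\lesssim b$ for $a\le Cb$. The constants $C$ may depend on $r,s,A,c_0,\eps$ and the lower bound on $\pi$, but not on $m$, $\kappa$ or the layers. A subscript, as in $C_p$, marks a further dependence. Exponents $c>0$ may also depend on $\kappa$ and $\delta$. We always take $n$ large.

\section{Proof of the positive results}\label{sec:proofs}

\subsection{Spectral structure of $Z$}

Let $P_j$ be the projection onto the first $j$ eigenvectors of $\bQ$. For $0\le j\le r_0$, define the matrix of pseudo-eigenvectors $U_j=Z\Phi\bQ^{-\ell}P_j$, with the inverse taken on the range of $P_j$. For an integer $u$, write $\bar u=\lceil u/2\rceil$.

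\begin{proposition}\label{prop:main}
Let Assumption~\ref{as:growth} and \eqref{eq:adm} hold at a scale $m$ that may depend on $n$. There are deterministic matrices $\Gamma_0,\dots,\Gamma_{2\ell}$ with $\|\Gamma_u\|\lesssim1/m$ such that, for every $\delta>0$, with probability $1-O(n^{-c})$,
\begin{align}
\|\Phi^\top Z\Phi-\bQ^\ell\|&\le n^{-c},\label{eq:P1}\\
\Big\|\Phi^\top Z^2\Phi-\sum_{u=0}^{2\ell}\bQ^{\ell-\bar u}\Gamma_u\bQ^{\ell-\bar u}\Big\|&\le n^{-c}/m,\label{eq:P2}\\
\|Z-U_j\bQ^\ell U_j^\top\|&\le n^\delta\max(1,|\mu_{j+1}|)^\ell/m\qquad(0\le j\le r_0),\label{eq:P3}\\
\|\hat Z-Z\|&\le n^\delta C^\ell/(m\sqrt R).\label{eq:P4}
\end{align}
If $r=2$ and $s=1$, then
\begin{equation}\label{eq:Gamma}
\Gamma_{2h}=\vartheta^h+O(n^{-c}),\qquad\Gamma_{2h+1}=\beta\vartheta^h+O(n^{-c}/m).
\end{equation}
\end{proposition}

The proof occupies Sections~\ref{sec:patterns} and~\ref{sec:prop}. In the rest of this section we work on the event of the proposition, with its $\delta$ small in terms of $\kappa$ and $\eps$.

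\subsection{Proof of Theorem~\ref{thm:spectrum}}

Since $\Phi$ is an isometry, the singular values of $Z$ dominate those of $\Phi^\top Z\Phi$. So \eqref{eq:P1} gives $|\lambda_i(Z)|\ge|\mu_i|^\ell-n^{-c}$. Next apply \eqref{eq:P3} with $j=\min(i-1,r_0)$. The subtracted matrix has rank less than $i$, so $|\lambda_i(Z)|\le n^\delta\max(1,|\mu_i|)^\ell/m$. Take $\ell$-th roots, note that $|\mu_i|\le A$, and let $\delta$ tend to zero slowly. \qed

\subsection{Proof of Theorem~\ref{thm:overlap}}

We prove two slightly more general statements, which also cover the algorithms. In both, $Z'$ is any symmetric matrix with $\|Z'-Z\|\le1$.

\begin{lemma}\label{lem:overlap}
Let $m$ be fixed. If a unit vector $v$ satisfies $\|Z'v\|\ge(1+\eps)^\ell/20$, then $\psi=Z'v/\|Z'v\|$ satisfies $\|\Phi^\top\psi\|^2\gtrsim m$.
\end{lemma}

\begin{proof}
Let $j$ be the number of $i$ with $|\mu_i|\ge1+\eps/2$. By \eqref{eq:P3}, $\psi=U_jz+O(n^{-c})$ for some $z$ in the range of $P_j$. By \eqref{eq:P2},
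\[
\|U_j\|^2\le\sum_u(1+\eps/2)^{-2\bar u}\|\Gamma_u\|+n^{-c}/m\lesssim1/m,
\]
so $\|z\|^2\gtrsim m$. By \eqref{eq:P1}, $\Phi^\top U_j=P_j+O(n^{-c})$. Hence $\|\Phi^\top\psi\|\ge(1-o(1))\|z\|-o(1)$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $r=2$, $s=1$ and $|\mu_1|\ge1+\eps$. Then $\gamma\lesssim1/m$. If $m$ is fixed, or if $\gamma\ge1/(m\log^2n)$, the leading unit eigenvector $\psi$ of $Z'$ satisfies $(\Phi^\top\psi)^2=(1+O(n^{-c}))/\gamma$.
\end{lemma}

\begin{proof}
By \eqref{eq:adm}, $|\beta|\le A^2/m$, which gives the first claim. Summing the geometric series in \eqref{eq:P2} with \eqref{eq:Gamma} gives $\|U_1\|^2=\gamma+O(n^{-c}/m)$. Also $\|U_1\|\ge1-o(1)$ by \eqref{eq:P1}. So $\gamma\ge1/(m\log^2n)$ in both cases, and $\|U_1\|^2=\gamma(1+O(n^{-c}))$.

By \eqref{eq:P3}, $\|Z'-\mu_1^\ell U_1U_1^\top\|\le n^{-c}\gamma|\mu_1|^\ell$. Therefore the leading eigenvalue is $\lambda=\gamma\mu_1^\ell(1+O(n^{-c}))$, and $|\langle U_1,\psi\rangle|=\sqrt\gamma\,(1+O(n^{-c}))$. The claim follows from
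\[
\lambda\,\Phi^\top\psi=\langle Z'\Phi,\psi\rangle=\mu_1^\ell\langle U_1,\psi\rangle+O(1).\qedhere
\]
\end{proof}

Part (i) of the theorem is Lemma~\ref{lem:overlap} with $Z'=Z$ and $v=\psi_i$. The formula in (ii) is Lemma~\ref{lem:two}. Finally, if $(1-m)\Psi(m)\ge1$, the damped weights satisfy
\[
\vartheta+m\beta\le\sum_k\alpha_kW_k^2/\theta_k=\mu_1^2/\Psi(m)\le(1-m)\mu_1^2,
\]
which rearranges to $1/\gamma\ge m$. \qed

\subsection{Proof of Theorem~\ref{thm:recovery}}

By \eqref{eq:P4}, some $R=n^{O(\kappa)}$ gives $\|\hat Z-Z\|\le1$. The operation count then follows from \eqref{eq:cost} for small $\kappa$. By \eqref{eq:P1}, $\|\hat Z\|\ge\mu^\ell-2$.

With probability $1-O(1/n)$, the component of $v_0$ along a leading eigenvector of $\hat Z$ has modulus at least $n^{-2}$. The ratios $\|\hat Z^{j+1}v_0\|/\|\hat Z^jv_0\|$ are nondecreasing in $j$, because $\hat Z$ is symmetric. So the last ratio is at least $e^{-2}\|\hat Z\|\ge\mu^\ell/20$. Lemma~\ref{lem:overlap}, with $\mu-1$ in place of $\eps$, gives $\|\Phi^\top y\|^2\gtrsim mn$.

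Now $\|\Phi^\top y\|^2/n$ is the sum over $a$ of the variance under $\pi$ of the block averages of $y_a$. So for some $a,i,i'$, the averages of $y_a$ over blocks $i$ and $i'$ differ by a positive constant. Truncation at $H$ changes the average over block $i$ by at most $1/(\pi_iH)$. For a large constant $H$, Hoeffding's inequality gives the first assertion.

Let $f(i,a)$ be the fraction of block $i$ that receives label $a$. The differences $f(i,a)-f(i',a)$ sum to zero over $a$, so two of them differ by at least $c_1$. If $\pi$ is uniform, two permutations related by a transposition therefore have overlaps that differ by at least $c_1/r$. The average overlap over all permutations is $1/r$, so the largest is at least $1/r+c_1/(r\cdot r!)$. Decrease $c_1$ accordingly. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}(i)}

We pass to a scale $m'\in[m,1]$ at which Lemma~\ref{lem:two} applies. Assumption~\ref{as:growth} remains valid there. We will have $\Psi(m')\ge1+\eps/2$, and we use the damped weights at scale $m'$ with $\mu^2=1+\eps/2$. Since all $T_k\ge0$, differentiating \eqref{eq:Psi} gives $\beta=\mu^2(1/\Psi)'(m')\ge0$. Thus $\gamma\ge1+(1/\Psi)'(m')$.

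Let $j$ be the largest integer with $2^jm\le1$ and $\Psi(2^jm)\ge1+\eps/2$. If $2^jm>1/2$, take $m'=2^jm$. Otherwise $1/\Psi$ increases by a positive constant between $m$ and $2^{j+1}m$. As $j=O(\log n)$, it increases by $\gtrsim1/\log n$ on $[m',2m']$ for some $m'=2^im$ with $0\le i\le j$. The function $1/\Psi$ is concave, being a multiple of a harmonic mean of positive affine functions. So $(1/\Psi)'(m')\gtrsim1/(m'\log n)$.

In both cases $\gamma\ge1/(m'\log^2n)$. By \eqref{eq:P4}, polynomially many colorings give $\|\hat Z-Z\|\le1$. By Lemma~\ref{lem:two}, the leading eigenvector of $\hat Z$ has squared overlap $(1+o(1))/\gamma\gtrsim m'\ge m$. \qed

\section{Trace expansion and pattern bounds}\label{sec:patterns}

\subsection{Moments of one hyperedge}

\begin{lemma}\label{lem:moments}
Let $e$ be a random hyperedge of a layer with parameters $q,T,t$, and write $a=a_e$. Let $x_1,\dots,x_v$ be distinct, and let the integers $p_1,\dots,p_v\ge1$ have sum at most $2p$.
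\begin{enumerate}[(i)]
\item $\E\prod_i|a(x_i)|^{p_i}\le C_p(q/n)^v$.
\item If $p_1=p_2=1$, then $\big|\E\prod_ia(x_i)^{p_i}\big|\le C_p(q/n)^v(t+1/q)$.
\item For $x\ne y$, $\E[a(x)a(y)]=q(q-1)n^{-2}\big(\phi_x^\top T\phi_y+O(1/n)\big)$.
\item For $j\ge2$, $\sum_{y\ne x}\E|a(x)a(y)|^j\le q(q-1)n^{-1}(1+O(q/n))$, with equality for $j=2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y_i$ be the number of vertices of type $i$ in $e$. Given $Y$, any $u$ distinct vertices all lie in $e$ with probability at most $(Cq/n)^u$. Since $|a(x)|^{p_i}\le\1_{x\in e}+q/n$, part (i) holds even conditionally on $Y$.

For (ii), condition on $Y$ and on which of $x_3,\dots,x_v$ lie in $e$. If $x_1$ has type $i$, it then lies in $e$ with probability $Y_i/(\pi_in)+O_p(1/n)$. So $a(x_1)$ has conditional mean $(Y_i/\pi_i-q+O_p(\sqrt q))/n$, and likewise for $x_2$. The conditional covariance of $a(x_1)$ and $a(x_2)$ is $O(q/n^2)$. Hence the conditional mean of $a(x_1)a(x_2)$ has modulus at most
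\[
C_pn^{-2}\Big(q+\sum_i(Y_i-\pi_iq)^2\Big).
\]
Apply the conditional form of (i) to the other factors, and use $\E(Y_i-\pi_iq)^2\lesssim q+q^2t$.

For (iii), we have $\dP(x\in e)=q/n$ and $\dP(x,y\in e)=q(q-1)n^{-2}(1+\phi_x^\top T\phi_y+O(1/n))$. The constant terms cancel because $q(q-1)-2q(q-\sqrt q)+(q-\sqrt q)^2=0$.

Part (iv) follows from $\sum_{y\ne x}\dP(x,y\in e)=q(q-1)/n$, together with the bounds $|a(x)|^j\le\1_{x\in e}+(q/n)^2$ and $a(x)^2\ge(1-q/n)^2\1_{x\in e}$.
\end{proof}

By \eqref{eq:Kh}, $\sum_k\alpha_kw_k\le\sqrt{sd}$. Writing $\E_k$ for expectation over a hyperedge of layer $k$, part (iii) and \eqref{eq:adm} give, for $x\ne y$,
\begin{equation}\label{eq:single}
\sum_kN_k\E_k[a(x)a(y)]W_k=(\Phi\bQ\Phi^\top)_{xy}+O(\eta/n),\qquad \|(\Phi\bQ\Phi^\top)_{xy}\|\lesssim1/n .
\end{equation}

\subsection{Patterns}

The hyperedges form a Poisson process. We use the multivariate Mecke formula \cite[Chapter~4]{LP} in the form
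\begin{equation}\label{eq:mecke}
\E\sum_{e_1,\dots,e_h\text{ distinct}}\ \prod_if_i(e_i)=\prod_i\sum_kN_k\E_kf_i .
\end{equation}
For $S\subset[\ell]$, let $Z_S$ be defined like $Z$, except that for each $i\in S$ the sum over $e_i$ is replaced by $\sum_kN_k\E_k$. The fully centered version of $Z$ is the symmetric matrix $\Delta=\sum_S(-1)^{|S|}Z_S$.

Consider a product of traces of words, each with at least two letters. A letter is either \emph{random}, meaning $\Delta$ or $Z^{(h)}$ with $h\le\ell$, or \emph{deterministic}, meaning a matrix whose blocks have norm $\lesssim1/n$. Let $p$ be the total number of letters. A \emph{junction} is a place where two random letters are cyclically adjacent. Let $J$ be the number of junctions.

Each trace expands as a sum over closed walks. A random letter contributes a path whose \emph{steps} $(x_{i-1},e_i,x_i)$ carry hyperedges, and a deterministic letter contributes one step with no hyperedge. A \emph{pattern} records which vertices coincide and which hyperedges coincide. A class of steps with the same hyperedge is a \emph{group}, and a group of one step is a \emph{singleton}. No coincidence occurs within one random letter.

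By \eqref{eq:mecke}, the expectation is a sum over patterns. The \emph{value} of a pattern is a sum over injective labelings of its vertex classes by $[n]$, in which each group is integrated against $\sum_kN_k\E_k$. By inclusion--exclusion, a letter $\Delta$ acts like $Z$, except that none of its steps may be a singleton. The \emph{mass} of a pattern is the sum over labelings of the absolute values of the terms.

The \emph{graph} of a pattern has a node for each vertex class, group and deterministic step. A group is joined by one edge to each distinct vertex in its steps. A deterministic step has two edges, one to each end, which may be parallel. Each random letter traces a self-avoiding path in this graph. Let $\chi$ be the number of nodes minus the number of edges.

The steps of a group form a multigraph on the vertices they contain. Splitting each group into the components of this multigraph gives the \emph{split graph}. The closed walks are still closed walks in the split graph, and they cover it. Let $b$ be the number of its components that are trees. We record three facts.
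\begin{enumerate}[(a)]
\item For a single trace, $b\le1$.
\item If each trace contains a deterministic letter, then $b=0$. Indeed, each closed walk crosses some edge exactly once.
\item For a single trace of two random letters of length $\ell$, we have $b=0$ unless the two paths coincide. Indeed, paths in a tree are determined by their ends.
\end{enumerate}

\begin{lemma}[Pattern bound]\label{lem:pattern}
Every pattern has $\chi\le b$. If it has $z$ singletons, its mass is at most
\[
C_p^{1+|\chi|}\,C^z\,m^{-J}\,n^b\,\eta^{\,b-\chi},
\]
where $C$ does not depend on $p$. There are at most $\ell^{C_p(1+|\chi|)}$ patterns with a given $\chi$.
\end{lemma}

\begin{proof}
\textbf{Counting.} A node of degree one must be the vertex at a junction. Since $\sum(\deg-2)=-2\chi$,
\begin{equation}\label{eq:deg}
\sum_{\text{nodes}}(\deg-2)_+\le J-2\chi .
\end{equation}
Mark the nodes of degree at least three, the vertices adjacent to marked groups, the deterministic steps, and the ends of all letters. By \eqref{eq:deg}, the marked nodes have total degree at most $C_p(1+|\chi|)$. The unmarked nodes form at most that many \emph{stretches}, which are chains of nodes of degree two between marked vertices. A letter that enters a stretch crosses all of it. A pattern is determined by the graph with its stretches contracted, the lengths of the stretches, and the route of each letter. This amounts to $C_p(1+|\chi|)$ choices, each among at most $C_p\ell$ options.

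\textbf{Stretches.} We bound each trace by $s$ times the product of the norms of its pieces, cutting at marked vertices. A deterministic step contributes at most $C/n$. By \eqref{eq:single}, a stretch of $h$ singletons contributes at most $C^h/n$ after summing over its inner vertices.

Consider a stretch of $h$ groups that is crossed by $j\ge2$ letters, with layers $k_1,\dots,k_h$. Its weights contribute $\|W_{k_1}\cdots W_{k_h}\|^j\le\|W_{k_1}\cdots W_{k_h}\|_F^2$, since all $w_k\le1$. Apply Lemma~\ref{lem:moments}(i) to its last group and (iv) to the others. The sum over the inner vertices is then at most $Cn^{-1}(1+C\eta)^h\alpha_{k_1}\cdots\alpha_{k_h}$. By \eqref{eq:Kh}, the stretch contributes at most $C/n$, whatever its length.

\textbf{Marked groups.} Such a group has $v\ge3$ vertices and $2\le j\le p$ steps. If $v\le j$, Lemma~\ref{lem:moments}(i) bounds its contribution by
\[
C_p\sum_kN_kw_k^j(q_k/n)^v\le C_pn^{1-v}\sum_k\alpha_kw_k^2(q_kw_k)^{v-2}\le C_pn^{1-v}m^{2-v}.
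\]
If $v>j$, at least two of its vertices appear in only one of its steps. Lemma~\ref{lem:moments}(ii) then gives the bound
\[
C_pn^{1-v}\sum_kq_k^{v-j-1}\Big[\alpha_kw_kt_k(q_kw_k)^{j-1}+\alpha_kw_k^2(q_kw_k)^{j-2}\Big]\le C_pn^{1-v}m^{2-v}(mq_{\max})^{v-j-1}.
\]

\textbf{Conclusion.} Sum over the labels of the marked vertices. The powers of $n$ combine to $n^\chi$, and by \eqref{eq:deg} the factors $m^{2-v}$ have product at most $m^{2\chi-J}$. Let $g$ be the sum of $(v-j-1)_+$ over the marked groups. The mass is at most
\[
C_p^{1+|\chi|}C^zm^{-J}(m^2n)^\chi(1+mq_{\max})^g .
\]
A group splits into at least $v-j$ parts, so splitting raises the Euler characteristic by at least $g$. The split graph has Euler characteristic at most $b$. Hence $0\le g\le b-\chi$. It remains to use $1+mq_{\max}\le\eta m^2n$ and $m\le1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:main}}\label{sec:prop}

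\subsection{The centered matrix, and proof of \eqref{eq:P4}}

Fix an even $p\ge3/\delta$. By (a) and $n\eta\ge1$, every pattern of a single trace has $n^b\eta^{b-\chi}\le n\eta^{1-\chi}$. Since $\eta\le n^{-c_0}$, the sum over $\chi\le1$ in Lemma~\ref{lem:pattern} is geometric. The patterns of $\tr\Delta^p$ have no singletons, so $\E\tr\Delta^p\le\ell^{C_p}nm^{-p}$. By Markov's inequality, with probability $1-O(1/n)$,
\begin{equation}\label{eq:Delta}
\|\Delta\|\le n^\delta/(2m).
\end{equation}

The matrix $\hat Z-Z$ is obtained from $Z$ by multiplying each term by an average of $R$ independent centered variables bounded by $e^{2\ell+1}$. So in $\E\tr(\hat Z-Z)^p$, each pattern of $\tr Z^p$ acquires a factor that depends only on the pattern. By the H\"older and Hoeffding inequalities, this factor has modulus at most $C_p(e^{2\ell}/\sqrt R)^p$. There are at most $p\ell$ singletons, so
\[
\E\tr(\hat Z-Z)^p\le\ell^{C_p}n\,\big(C^\ell/(m\sqrt R)\big)^p .
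\]
Markov's inequality gives \eqref{eq:P4}.

\subsection{Negligible terms}

From now on $p\le6$. Deterministic letters have the form $F=\Phi M\Phi^\top$. Call a quantity \emph{negligible} if it is $O(C^\ell\eta m^{-J})$. We choose $\kappa_0$ so that $C^\ell\eta\le n^{-c_0/2}$ for the finitely many constants $C$ that occur. Lemma~\ref{lem:pattern} shows that each of the following operations on patterns with $b=0$ has a negligible total effect.
\begin{enumerate}[(R1)]
\item Discarding all patterns with $\chi\le-1$.
\item Replacing a run of $h\ge1$ singletons, whose inner vertices have degree two, by the letter $\Phi\bQ^h\Phi^\top$, and merging it with a letter $F$ adjacent to it through a vertex of degree two. Indeed, each vertex summed out must avoid only $O(\ell)$ values. By \eqref{eq:single} and $\Phi^\top\Phi=I$, the error has blocks of norm $O(C^\ell\eta/n)$, and Lemma~\ref{lem:pattern} uses nothing else about a deterministic letter.
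\item Dropping the requirement that two parts of a pattern with no common group have disjoint labels. Indeed, a term depends on the labeling only through its types, and the number of labelings with given types changes by a factor $1+O(\ell^2/n)$.
\end{enumerate}

Two paths leaving a junction form a \emph{fork of depth $u$} if they share their first $u$ edges in the graph of the pattern and are disjoint afterwards. They then share exactly $\bar u$ groups. Put $\Gamma_0=I$. For $u\ge1$, let $\Gamma_u$ be the contribution of the fork of depth $u$ to $\E[\Phi^\top Z^{(\bar u)}Z^{(\bar u)}\Phi]$. Closing the fork with a letter $F$ gives a pattern with $\chi=b=z=0$ and $J=1$. So $\|\Gamma_u\|\lesssim1/m$. Formula \eqref{eq:Gamma} is checked in Appendix~\ref{app}.

\subsection{Proof of \eqref{eq:P1} and \eqref{eq:P2}}

Let $\|M\|\le1$. The word $ZF$ has a single pattern, in which all steps of $Z$ are singletons. By (R2), $\E\tr(ZF)=\tr(\bQ^\ell M)$ up to a negligible error, with $J=0$.

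For the word $ZZF$ we have $J=1$, and by (b) and (R1) only $\chi=0$ matters. Deleting the deterministic step raises $\chi$ by one and leaves a connected graph, which is therefore a tree. So the two paths form a fork, of some depth $0\le u\le2\ell$. By (R2), up to a negligible error,
\[
\E\tr(ZZF)=\sum_{u=0}^{2\ell}\tr\big(\bQ^{\ell-\bar u}\Gamma_u\bQ^{\ell-\bar u}M\big).
\]

Now expand the second moment of either trace. By (R3), the disconnected patterns give the square of the mean up to a negligible error. A connected pattern stays connected when both deterministic steps are deleted, so it has $\chi\le-1$. By (R1), the two variances are therefore $O(n^{-c_0/2})$ and $O(n^{-c_0/2}m^{-2})$. Chebyshev's inequality, applied with each elementary matrix $M$, gives \eqref{eq:P1} and \eqref{eq:P2}.

\subsection{Proof of \eqref{eq:P3}}

Take $M=\bQ^{-\ell}P_j$, so that $\|M\|\le1$ and $Y:=ZFZ=U_j\bQ^\ell U_j^\top$. We claim that
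\begin{equation}\label{eq:frob}
\E\|Z-\Delta-Y\|_F^2\le\ell^Cm^{-2}\max(1,|\mu_{j+1}|)^{2\ell}.
\end{equation}
Together with \eqref{eq:Delta} and Markov's inequality, this gives \eqref{eq:P3}.

Expand the left side into the traces $\E\tr(XX')$ with $X,X'\in\{Z,\Delta,Y\}$. Each has two junctions. By (b) and (c), the only pattern with $b=1$ consists of two coinciding paths. It has the same value in the four words without $Y$, and it cancels. By (R1), we are left with $\chi=0$. Let $u$ and $u'$ be the numbers of initial edges shared by the two paths leaving each junction, and set $h=\ell-\bar u-\bar u'$. There are three kinds of word.
\begin{itemize}
\item \emph{No factor $Y$.} Two self-avoiding paths with common ends have a union with exactly one cycle. So they share an initial part and a final part, and are disjoint in between.
\item \emph{One factor $Y$.} Deleting the deterministic step leaves a tree formed by three paths. The middle path joins the junctions. The outer paths follow it for $u$ and $u'$ edges from its two ends, and then leave it for good. Their remaining parts are disjoint, except that they may share an initial segment if they leave at the same node. In that case $u+u'=2\ell$ and $h\le0$.
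\item \emph{Two factors $Y$.} Deleting both deterministic steps leaves a graph with at most two components and Euler characteristic two. It consists of two disjoint forks.
\end{itemize}

Suppose $h\le0$. In all three cases, every singleton lies in a run that ends at a deterministic step. The two runs adjacent to such a step have total length $h'\le2\ell-\bar u-\bar u'\le\ell$. Merging them into it by (R2) replaces $M$ by $\bQ^{h'-\ell}P_j$, which has norm at most one because $j\le r_0$. No singletons remain, so Lemma~\ref{lem:pattern} bounds the value by $Cm^{-2}$. There are at most $\ell^C$ such patterns.

Suppose $h\ge1$. Then $(u,u')$ determines the pattern, and the pattern is not allowed if the word contains $\Delta$. By (R2) and (R3), its value is
\[
\tr\big(\Gamma_u\bQ^h\Pi_X\,\Gamma_{u'}\bQ^h\Pi_{X'}\big),\qquad\text{where}\quad\Pi_Z=I,\quad\Pi_\Delta=0,\quad\Pi_Y=P_j,
\]
up to a negligible error. Summing over $X$ and $X'$ with their signs replaces both projections by $I-P_j$. The result is $O(m^{-2}|\mu_{j+1}|^{2h})$. Summing over $u$ and $u'$ proves \eqref{eq:frob}, and with it Proposition~\ref{prop:main}. \qed

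\section{Proof of Theorem~\ref{thm:sharp}(ii)}\label{sec:lower}

We build each hyperedge from a list of conditionally independent vertices, and prove the bound for an observer who sees the lists. Fix $\delta>0$ small in terms of $\eps$.

\subsection{Construction of the tensors}

Consider one layer and drop its index. Let $q'=q+\lfloor\delta(q-1)\rfloor$ and $\xi\in[0,1]$. To draw a \emph{list}, choose a uniform sign $\zeta$ and then $q'$ independent vertices with law $(1+\zeta\xi\sigma_x)/n$. Accept the list if at least $q$ of its entries are unrepeated. In that case output a uniformly chosen set of $q$ unrepeated entries.

The expected number of repeated entries is at most $2q'^2/n$, and rejection requires at least $\delta(q-1)$ of them. So a list is rejected with probability $O(q/(\delta n))=o(1)$. Draw a Poisson number of lists with mean $nd/(q\,\dP(\text{accept}))$. The law of an output set is invariant under permutations within blocks and under exchanging the blocks. Thus the output is a layer as in Definition~\ref{def:model}, with size $q$ and degree $d$.

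Its correlation $T(\xi)$ is continuous in $\xi$, with $T(0)=-1/(n-1)$ and $T(1)=1$. Choose $\xi$ with $T(\xi)=T$. We claim that
\begin{equation}\label{eq:xi}
(1-2\delta)\xi^2\le T+C_\delta/n .
\end{equation}
Take $\zeta=1$ by symmetry, and pick two distinct members $x,y$ of the output uniformly. Condition on their positions in the list and on all other entries. Let $V'$ be the set of values of the other entries, and let $S'=\sum_{z\in V'}\sigma_z$. The conditional law of $(x,y)$ is proportional to $(1+\xi\sigma_x)(1+\xi\sigma_y)$ on distinct pairs outside $V'$. So $\sigma_x\sigma_y$ has conditional mean
\[
\big(\xi+O(|S'|/n)\big)^2+O(1/n)\ge(1-\delta)\xi^2-C_\delta S'^2/n^2-C/n .
\]
Now $S'$ is within $2$ of the sum of $\sigma$ over the distinct values of the whole list. That sum has mean between $0$ and $q'\xi$, and variance $O(q')$ by the Efron--Stein inequality. Hence $\E[S'^2\mid\text{accept}]\lesssim q+q^2\xi^2$. As $q=o(n)$, this proves \eqref{eq:xi}.

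\subsection{The second moment}

Let $\E_0$ denote expectation when all entries of all lists are uniform. The likelihood ratio of one list is $\frac12\sum_\zeta\prod_i(1+\zeta\xi\sigma_{x_i})$. Take balanced $\sigma,\sigma'$, and set $\rho=\langle\sigma,\sigma'\rangle/n$ and $y=\xi^2|\rho|$. The product of their likelihood ratios for one list has mean
\[
G=\tfrac12(1+y)^{q'}+\tfrac12(1-y)^{q'}
\]
under $\E_0$. Since $\binom{q'}{2j}\le\binom{q'}2^j/j!$, we have $\log G\le\min\{\binom{q'}2y^2,\,q'y\}$.

Put $f(x)=x^2/(1+m(q-2)x)$ and $\Lambda=2+2/\delta$. Then
\begin{equation}\label{eq:logG}
\log G\le(1+\delta)\binom{q'}2f(\xi^2)\,\rho^2\qquad\text{whenever }|\rho|\ge\Lambda m .
\end{equation}
To see this, let $\omega=m(q-2)\xi^2$. If $\omega\le\delta$, use the first bound on $\log G$. If $\omega>\delta$, use the second, since $\binom{q'}2f(\xi^2)\rho^2\ge q'y\,\Lambda\omega/(2+2\omega)\ge q'y$.

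Let $\Sigma$ be the sum, over all lists of all layers, of the coefficient of $\rho^2$ in \eqref{eq:logG}. The function $\sqrt f$ is increasing and $1$-Lipschitz, and $f(ax)\le a^2f(x)$ for $a\ge1$. By \eqref{eq:xi} and Minkowski's inequality,
\[
\E\Sigma\le(1+O(\delta))\frac n2\sum_k\alpha_kf_k(\xi_k^2)\le(1+O(\delta))\frac n2\Big(\sqrt{\Psi(m)}+C_\delta\frac{\sqrt d}n\Big)^2\le\Big(1-\frac{3\eps}4\Big)\frac n2 .
\]
Each list adds at most $Cq_{\max}/m\le C\eta n$ to $\Sigma$. By the Chernoff bound for Poisson sums, $\Sigma\le(1-\eps/2)n/2$ outside an event of probability $e^{-c/\eta}$. The numbers of lists are independent of $\sigma$. Condition on values for which this bound holds, and let $L_\sigma$ be the likelihood ratio of all the lists. Then
\begin{equation}\label{eq:second}
\E_0[L_\sigma L_{\sigma'}]\le e^{(1-\eps/2)n\rho^2/2}\qquad\text{whenever }|\rho|\ge\Lambda m .
\end{equation}

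\subsection{From the second moment to the overlap}

With $\sigma,\sigma'$ independent under the prior, set $L=\E_\sigma L_\sigma$ and $D=\E_{\sigma,\sigma'}[L_\sigma L_{\sigma'}\1_{|\rho|\ge\Lambda m}]$. Note that $D\le L^2$. A uniform balanced vector is a uniform sign vector conditioned on an event of probability at least $1/(n+1)$. So each value of $\rho$ has prior probability at most $(n+1)e^{-n\rho^2/2}$, and \eqref{eq:second} gives
\[
\E_0D\le(n+1)^2e^{-\eps\Lambda^2m^2n/4}.
\]

Now let $\sigma$ be the planted vector, and let $\sigma'$ be drawn from the posterior given the lists. Their overlap satisfies
\[
\dP(|\rho|\ge\Lambda m)=\E_0[D/L;\,L>0]\le\E_0\sqrt D\le\sqrt{\E_0D}.
\]
Since $m^2n\ge1/\eta\ge n^{c_0}$, this probability and $e^{-c/\eta}$ are smaller than any power of $1/n$. So $\E\rho^2\le2\Lambda^2m^2$, also without the conditioning. For any unit vector $\psi$ computed from the lists, Cauchy--Schwarz gives
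\[
\E\langle\psi,\sigma\rangle^2\le\Big(\E\big\|\E[\sigma\sigma^\top\mid\text{lists}]\big\|_F^2\Big)^{1/2}=n\,(\E\rho^2)^{1/2}\le2\Lambda mn .
\]
The hypergraph is produced from the lists without using $\sigma$, so the bound applies to every estimator based on it. \qed

\appendix
\section{Additional proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:weights}}

Write $\Psi=\Psi(m)$. By \eqref{eq:Psi}, $\|\bQ\|=\mu$. Since $\mu\le\Psi$, we have $w_k\le\theta_kt_k\le1$ and $q_kw_k\le(2+(q_k-2)t_k)\theta_k\le2/m$.

For $c_k\ge0$ and even $p$,
\[
\tr\Big(\sum_kc_kT_k\otimes T_k\Big)^p=\sum_{k_1,\dots,k_p}c_{k_1}\cdots c_{k_p}\big(\tr T_{k_1}\cdots T_{k_p}\big)^2 .
\]
Letting $p\to\infty$ shows that $\|\sum_kc_kT_k\otimes T_k\|$ is nondecreasing in each $c_k$. As $\theta_k^2\le\theta_k$, we get $\vartheta\le\mu^2/\Psi\le1$.

Finally, testing \eqref{eq:Psi} on the vectorized identity gives $\sum_k\alpha_k\theta_k\tr T_k^2\le(r-1)\Psi$. Hence $\sum_k\alpha_kw_kt_k\le\mu(r-1)\le2r$. \qed

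\subsection{Proof of \eqref{eq:Gamma}}

Here $r=2$ and $s=1$, so $\vartheta=\sum_k\alpha_kW_k^2$. A group formed by two steps on the same pair $\{x,y\}$ contributes $\sum_kN_kW_k^2\E_k[a(x)^2a(y)^2]$. By Lemma~\ref{lem:moments}, this is $O(1/n)$, and its sum over $x\ne y$ is $\vartheta+O(\eta)$.

In a fork of depth $2h$ or $2h+1$, sum out the first $h$ vertices one at a time, starting from the junction. This gives a factor $\vartheta^h+O(\ell^2\eta)$, uniformly in the remaining labels. For depth $2h$, what remains is $\frac1n\sum_x\phi_x^2=1$. For depth $2h+1$, what remains is the following sum, which has mass $O(1/m)$:
\[
\Gamma_1=\frac1n\sum_kN_kW_k^2\,\E_k\sum_{x,y,z\text{ distinct}}f_xg_yg_z,\qquad f_x=a(x)^2,\quad g_x=a(x)\phi_x .
\]
The inner sum equals
\[
\Big(\sum f\Big)\Big(S^2-\sum g^2\Big)-2S\sum fg+2\sum fg^2,\qquad S=\sum_xg_x=\sum_{x\in e}\phi_x .
\]
Replace $a(x)$ by $\1_{x\in e}$. This leaves $S$ unchanged. The other four sums are $O(q_k)$ and change by $O(q_k^2/n)$. So the inner sum changes by $O(q_k^2(S^2+q_k)/n)$, and after the replacement its mean is $q_k(q_k-1)(q_k-2)T_k$. Since $\E_kS^2\le q_k+q_k^2t_k$,
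\[
|\Gamma_1-\beta|\lesssim\frac{q_{\max}}n\sum_k\alpha_kw_k^2(1+q_kt_k)\lesssim\frac{q_{\max}}{mn}\le\eta .
\]
This proves \eqref{eq:Gamma}. \qed

\end{document}
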